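# How Much Stability Does Privacy Imply? Sharp Information Bounds for Quantum Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest Holevo information that a permutation-invariant $(\varepsilon,\delta)$-differentially private quantum learning algorithm can release about $n$ records from an alphabet of size $d$. Dasgupta, Warsi and Hayashi bounded it by $(d-1)\ln(ne\varepsilon)$ plus an overhead, assuming equal output supports and $\delta$ exponentially small in $nd\varepsilon$.

We give an explicit formula that is correct up to an additive $O(\ln d)$ for all $n$, $d$ and $\varepsilon\le1$, whenever $\delta\le(e^\varepsilon-1)/(e^{d-1}-1)$. For every larger $\delta$, a second formula is correct up to an additive $O(d)$. No support assumption is needed, and the lower bounds use classical algorithms. For large alphabets, small $\varepsilon$ and $n\varepsilon\gg d$, we also find a sharp threshold: approximate privacy begins to leak more than pure privacy at $\ln(\varepsilon/\delta)\sim d/e$.

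## I. Introduction

An algorithm whose output carries little information about its training data cannot overfit by much. Xu and Raginsky [2] made this principle quantitative for classical learning, and Caro et al. [3] developed it for quantum data. Differential privacy limits the influence of each record, so it is natural to ask how much information it permits about the whole dataset.

Dasgupta, Warsi and Hayashi [1] studied this question for algorithms that release a hypothesis together with a quantum system. Their main result, [1, Theorem 4], bounds the information by $(d-1)\ln(ne\varepsilon)$ plus an overhead depending on $\delta$, for every data distribution. Its proof extends the grid covering of Rodríguez-Gálvez, Bassi and Skoglund [4]. For classical algorithms under pure privacy, sharper grid bounds appear in [4] and in the work of Liu, Shiu, Wang and Gündüz [5]. Zhou, Shiu and Liu [6] recently refined quantum generalization bounds, leaving the connection with privacy for future work. None of these works gives a matching lower bound.

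A related literature treats ordered classical databases. Alvim et al. [7] bound their min-entropy leakage, and De [8] shows that approximate privacy can allow large mutual information. Permutation invariance replaces the Hamming space of those works by the simplex of types, whose boundary matters when the alphabet is large.

Our first contribution determines the optimal stability parameter up to an additive $O(\ln d)$, uniformly in $n$ and $\varepsilon\le1$. This covers the entire parameter range of [1, Theorem 4], and the condition on $\delta$ no longer involves $n$. For $n\varepsilon\gg d\gg1$, the bound is smaller than that of [1] by about $d\ln(4d)$ nats, and smaller than the classical distribution-free bounds of [4], [5] by about $d\ln(4e)$ nats.

Our second contribution concerns larger $\delta$. We give upper and lower bounds for every value, and we locate the point at which $\delta$ starts to matter.

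Several tools come from earlier work. Frenkel's integral formula [11], [12] handles non-commutativity. Our reference measures use normalized maximum likelihood [15] and the energy minimization underlying maximum diversity [13]. The ball estimates are non-asymptotic relatives of the Gilbert–Varshamov calculations for the simplex in [14]. The lower bounds draw on packing arguments [8], [9], the $K$-norm mechanism [9], and the option of declining to answer [10].

Sections II and III set up the problem, and Section IV states the results. The proofs and a quantitative comparison with earlier bounds are in the appendices.

## II. Notations

Hilbert spaces are finite-dimensional and logarithms are natural. Throughout, $n\ge1$, $d=|\mathcal Z|\ge2$ and $m=d-1$.

*a) Method of Types.* For a real vector $z$, let $|z|=\sum_i z_i$, and let $z_+,z_-$ be its positive and negative parts. Recording the first $m$ letter counts identifies the types of $\mathcal Z^n$ with
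$$\Delta=\{x\in\mathbb N_0^m:|x|\le n\}.$$
The number of replacements needed to turn $x$ into $y$ is $\|x-y\|$, for the norm
$$\|z\|=\max\{|z_+|,|z_-|\}=\tfrac12\Big(\sum_i|z_i|+\Big|\sum_i z_i\Big|\Big).$$
Types at distance one are *neighbors*. We write $\mathsf B(x,k)=\{y\in\Delta:\|x-y\|\le k\}$, and $\#y$ for the number of nonzero coordinates of $y$.

*b) Divergences.* Let $D$ be the quantum relative entropy, and let
$$E_\gamma(\rho\|\omega)=\mathrm{Tr}(\rho-\gamma\omega)_+=\max_{0\preceq\Lambda\preceq\mathbb I}\mathrm{Tr}[\Lambda(\rho-\gamma\omega)].$$
Frenkel's formula [11], in the form of [12, Corollary 2.3], states that for all states $\rho,\omega$,
$$D(\rho\|\omega)=\int_1^\infty\big(\gamma^{-1}E_\gamma(\rho\|\omega)+\gamma^{-2}E_\gamma(\omega\|\rho)\big)\,d\gamma .$$
Since $E_\gamma\le1$, it follows that
$$D(\rho\|\omega)\le1+\int_0^\infty E_{e^z}(\rho\|\omega)\,dz.\tag{1}$$

## III. The Quantum Learning Framework

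### A. Learning Setup and Stability

We use the trusted Data Processor model of [1]. As in [1, Theorem 4], the testing system is trivial. A dataset $s\in\mathcal Z^n$ is drawn from an arbitrary distribution $P_S$ and encoded in a state $\rho_s$. An instrument $\mathcal N^{(s)}$ then produces $B=WB'$, consisting of a classical hypothesis $W$ and a quantum residue $B'$. The joint state is
$$\sigma^{SB}=\sum_sP_S(s)\,|s\rangle\langle s|\otimes\mathcal N^{(s)}(\rho_s).$$
The algorithm is *$\gamma$-stable* if $I[S;B]\le\gamma$ for every $P_S$.

### B. One-Neighbor $(\varepsilon,\delta)$-DP

**Definition 1.** Let $\varepsilon>0$ and $\delta\in[0,1]$. An algorithm is *one-neighbor $(\varepsilon,\delta)$-DP* if both conditions below hold.

1. **Permutation invariance:** $\mathcal N^{(s)}(\rho_s)=\sigma_x$ depends only on the type $x$ of $s$.
2. **Privacy:** $E_{e^\varepsilon}(\sigma_x\|\sigma_y)\le\delta$ for all neighbors $x,y$.

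**Definition 2 (Optimal stability).** Let $\Gamma=\Gamma(n,d,\varepsilon,\delta)$ be the supremum of $I[S;B]$ over all such algorithms and all $P_S$. Let $\Gamma_{\rm cl}$ be the same supremum with $B'$ trivial.

**Remark 1.** In [1], neighboring outputs must also have equal supports. This changes neither supremum. Mixing in a small amount of the maximally mixed state preserves privacy and makes all supports full.

Iterating the privacy condition along a shortest path gives
$$E_{e^{j\varepsilon}}(\sigma_x\|\sigma_y)\le g_j:=\frac{e^{j\varepsilon}-1}{e^\varepsilon-1}\,\delta\qquad\text{if }\|x-y\|\le j.\tag{2}$$
We measure $\delta$ through
$$\theta=\ln\Big(1+\frac{e^\varepsilon-1}{\delta}\Big),\qquad r=\frac\theta\varepsilon\ge1,$$
with $\theta=r=\infty$ when $\delta=0$. For $\delta>0$ we have $g_r=1$, so $r$ is the distance at which (2) becomes vacuous.

## IV. Sharp Stability Guarantees for Differentially Private Quantum Learning

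### A. Two Rate Functions

For $\lambda>0$ and real $k\ge0$, define
$$\Phi(\lambda)=\min_{0<\tau\le\lambda}\left\{n\tau+m\ln\frac{\sinh^2\frac{\tau+\lambda}4}{\sinh\frac\tau2\,\sinh\frac\lambda2}\right\},\qquad R(k)=\sup_{\lambda>0}\{\Phi(\lambda)-\lambda k\}.$$

**Lemma 1.**

(i) *$\Phi$ is smooth, increasing, concave and bounded. Moreover, $0\le\Phi(\lambda)\le n\lambda$ and $\lambda\Phi'(\lambda)\le m$.*

(ii) *For all $\lambda>0$,*
$$m\ln\frac{en\lambda}{4m}-\frac{m\lambda^2}{12}\le\Phi(\lambda)\le\min_{0<y\le1}\Big\{n\lambda y+m\ln\frac{(1+y)^2}{4y}\Big\}\le m\ln\Big(e+\frac{en\lambda}{4m}\Big).$$

(iii) *$R$ is nonnegative and nonincreasing, and $R(0)\le R(1)+3m$. For $0<l\le k$,*
$$R(l)\le R(k)+m\ln(k/l),\qquad \Phi(m/k)-m\le R(k)\le\Phi(m/k).$$

The next lemma shows that these functions describe the geometry of $\Delta$, including its boundary, up to factors polynomial in $d$.

**Lemma 2.**

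(a) *For each $\lambda>0$ there is a distribution $\mu$ on $\Delta$ such that, for all $x\in\Delta$,*
$$\sum_y\mu(y)e^{-\lambda\|x-y\|}\le6d\,e^{-\Phi(\lambda)}.$$

(b) *There is a distribution $q$ on $\Delta$ such that, for all $x\in\Delta$ and all integers $k\ge0$,*
$$q(\mathsf B(x,k))\ge \frac{e^{-R(k)}}{48e\,d^5}.$$

*Proof.* The two lemmas are proved in Appendices A and B.

### B. Privacy Implies Stability: Matching Information Bounds

The following theorem is our main result.

**Theorem 1.** *Let $0<\varepsilon\le1$.*

(a) *If $\theta\ge m$, that is, if $\delta\le(e^\varepsilon-1)/(e^m-1)$, then*
$$\Phi(\varepsilon)-13\ln(7d)\le\Gamma_{\rm cl}\le\Gamma\le\Phi(\varepsilon)+5\ln(30d).$$
*The lower bound holds for all $\varepsilon>0$ and $\delta\in[0,1]$.*

(b) *For every $\delta\in(0,1]$,*
$$\Gamma\le R(r)+\theta+4m\min\{1,3/\theta\}+5\ln(4d),$$
$$\Gamma_{\rm cl}\ge R(r)-m\ln\min\Big\{8,\;1+\frac{12\ln(5d)}\theta\Big\}-\ln(1000d).$$

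*Proof.* Appendix C gives the upper bounds, and Appendix D the lower bounds.

The upper bounds compare each output with the mixture $\sum_yq(y)\sigma_y$. Lemma 2(b) makes this comparison available at all radii at once, and (1) combines the radii. The lower bounds place the prior on a sparse code of types. A private algorithm can recognize the codewords reliably, provided that it declines to answer on most other inputs.

**Remark 2.** For $\theta\le m$, the bounds in (b) differ by $O(d)$. They differ by $o(d)$ when $\ln d\ll\theta\ll d$. In particular, for $\varepsilon\le1$ a quantum residue raises the worst-case information by at most $O(d)$, and by at most $O(\ln d)$ in the range of (a).

Under pure privacy, the remainder is smaller and the bound holds in the operator order.

**Theorem 2.** *Let $\varepsilon>0$ and $\delta=0$. For every algorithm satisfying Definition 1 there is a state $\omega$ such that*
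$$\sigma_x\preceq2\sqrt m\,e^{\Phi(\varepsilon)}\,\omega\qquad\text{for all }x\in\Delta .$$
*Consequently, $\Gamma\le\Phi(\varepsilon)+\ln(2\sqrt m)$.*

*Proof.* Given in Appendix E.

### C. A Sharp Threshold for Approximate Privacy

**Theorem 3.** *Suppose that $m\to\infty$, $\varepsilon\to0$, $n\varepsilon/m\to\infty$ and $\theta/m\to\kappa\in(0,\infty]$. Then both $\Gamma$ and $\Gamma_{\rm cl}$ equal*
$$m\ln\frac{n\varepsilon}{4m\min\{\kappa,1/e\}}+o(m).$$

*Proof.* Given in Appendix F.

Thus $\delta$ adds only $o(m)$ nats when $\kappa\ge1/e$, and adds $m\ln\frac1{e\kappa}+o(m)$ nats otherwise. The proof must remove the term $\theta$ from Theorem 1(b). It does so by including the privacy violations $(\sigma_x-e^\varepsilon\sigma_y)_+$ in the reference state.

### D. From Stability to Generalization

Let $\mathsf L$ be a loss observable on $SB$, with true loss $\ell=\mathrm{Tr}[\mathsf L(\sigma^S\otimes\sigma^B)]$. Call it *$\alpha$-sub-Gaussian* if
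$$\mathrm{Tr}[e^{\lambda(\mathsf L-\ell\mathbb I)}(\sigma^S\otimes\sigma^B)]\le e^{\lambda^2\alpha^2/2}\qquad\text{for all }\lambda\in\mathbb R.$$
Under this condition, [1, Theorem 1] bounds $\overline{\rm gen}=|\mathrm{Tr}[\mathsf L\sigma^{SB}]-\ell|$ by $\sqrt{2\alpha^2I[S;B]}$. Theorem 1(a) and Lemma 1(ii) therefore give the following.

**Corollary 1.** *Let $\varepsilon\le1$ and $\delta\le(e^\varepsilon-1)/(e^m-1)$. Every one-neighbor $(\varepsilon,\delta)$-DP algorithm with an $\alpha$-sub-Gaussian loss satisfies*
$$\overline{\rm gen}\le\sqrt{2\alpha^2\Big[m\ln\Big(e+\frac{en\varepsilon}{4m}\Big)+5\ln(30d)\Big]}.$$
*For larger $\delta$, the bracket is replaced by the upper bound in Theorem 1(b).*

## V. Conclusion

The optimal stability implied by quantum differential privacy is $\Phi(\varepsilon)+O(\ln d)$ throughout the range treated in [1, Theorem 4], and for much larger $\delta$. When $\theta<m$, an additive gap of order $d$ remains outside the regimes of Remark 2 and Theorem 3. Our optimality statements concern the worst-case prior, as in the definition of stability. We do not claim optimality for i.i.d. data or for the generalization error itself.

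## Organization of the Appendix

- **Technical lemmas:** Appendices A and B.
- **Stability and privacy proofs:** Appendices C to F.
- **Comparison with prior work:** Appendix G.

## Appendix A. Proof of Lemma 1

(i) Put $c=(\tau+\lambda)/2$. The function minimized in the definition of $\Phi$ is
$$F(\tau,\lambda)=n\tau+m\ln\frac{(1-e^{-c})^2}{(1-e^{-\tau})(1-e^{-\lambda})}.\tag{3}$$
Let $\eta(x)=1/(e^x-1)$ and $p_x=-\eta'(x)=1/(4\sinh^2(x/2))$. For $0<\tau\le\lambda$,
$$F_\tau=n+m[\eta(c)-\eta(\tau)],\qquad F_{\tau\tau}=m(p_\tau-p_c/2)>0.$$
Since $F_\tau$ runs from $-\infty$ to $n$, the minimizer $\tau(\lambda)$ is unique, interior and smooth in $\lambda$. It satisfies
$$m[\eta(\tau)-\eta(c)]=n.\tag{4}$$
At this minimizer,
$$0<\Phi'=m[\eta(c)-\eta(\lambda)]\le m[\eta(\lambda/2)-\eta(\lambda)]=\frac m{2\sinh(\lambda/2)}\le\frac m\lambda .$$
Integration gives $\Phi(\infty)-\Phi(1)\le m\ln\coth\frac14<2m$. Also
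$$F_{\tau\tau}\Phi''=F_{\tau\tau}F_{\lambda\lambda}-F_{\tau\lambda}^2=m^2\big[p_\tau p_\lambda-p_c(p_\tau+p_\lambda)/2\big]\le0,$$
because $x\mapsto1/p_x$ is convex. Finally, $\Phi\ge0$ by log-concavity of $\sinh$, and $\Phi(\lambda)\le F(\lambda,\lambda)=n\lambda$.

(ii) The function $\chi(x)=\ln(\sinh x/x)$ is convex and lies in $[0,x^2/6]$. Hence
$$F-n\tau-m\ln\frac{(\tau+\lambda)^2}{4\tau\lambda}=m\big[2\chi(c/2)-\chi(\tau/2)-\chi(\lambda/2)\big]\in[-m\lambda^2/12,\,0].$$
The first inequality follows by minimizing $n\tau+m\ln\frac\lambda{4\tau}$ over $\tau>0$. For the second, put $\tau=\lambda y$. For the third, take $y=1/(1+n\lambda/m)$ and use $\frac{(1+y)^2}{4y}\le\frac1{4y}+\frac34$.

(iii) Nonnegativity and monotonicity are immediate, and
$$R(0)=\Phi(\infty)\le\Phi(1)+2m\le R(1)+1+2m.$$
By (i), $\Phi(\lambda)\le\Phi(\lambda l/k)+m\ln(k/l)$. Subtracting $\lambda l$ and taking suprema gives the bound on $R(l)$. The function $\Phi(\lambda)-\lambda k$ is nonincreasing for $\lambda\ge m/k$, so $R(k)\le\Phi(m/k)$. Evaluating it at $\lambda=m/k$ gives the remaining inequality. ∎

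## Appendix B. Proof of Lemma 2

For $t,v\in(0,1)$, put $b=1-t$ and
$$G_t(v)=1+\frac{tv}{1-v}=\frac{1-bv}{1-v},\qquad Q(t)=\sum_{y\in\Delta}t^{\#y}=\sum_i\binom mi\binom ni t^i .$$
Since $\sum_{y\in\mathbb N_0^m}t^{\#y}v^{|y|}=G_t(v)^m$,
$$Q(t)\le v^{-n}G_t(v)^m.\tag{5}$$
For an integer $k\ge0$, define
$$t_k(\xi)=\frac{\xi^2}{(m+1-\xi)(k+1-\xi)},\qquad0<\xi<\xi_k:=\frac{(m+1)(k+1)}{m+k+2}.$$
This function increases continuously from $0$ to $1$.

**Claim 1.** *Let $t=t_k(\xi)$, $i=\lceil\xi\rceil-1$ and $a=1-\xi/(k+1)$. Then*
$$\binom mi\binom ki t^i\ge\frac{a^{-k}G_t(a)^m}{6d}.$$

*Proof.* Let $p=\xi/(m+1)$, so that $p/(1-p)=ta/(1-a)$. Then
$$\binom mi\binom ki t^i\,a^kG_t(a)^{-m}=\Pr\{\mathrm{Bin}(m,p)=i\}\,\Pr\{\mathrm{Bin}(k,1-a)=i\}.$$
The integer $i$ is a mode of both distributions. Their variances are at most $m/4$ and $d$, respectively.

An integer random variable with variance $V$ has largest atom $M\ge(1+12V)^{-1/2}$. Indeed, adding independent uniform noise on $[0,1]$ gives a density bounded by $M$, and such a density has variance at least $1/(12M^2)$. The claim follows from $(1+3m)(1+12d)\le36d^2$. ∎

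### Part (a)

Let $\tau=\tau(\lambda)$, $a=e^{-(\lambda+\tau)/2}$, $b=e^{-(\lambda-\tau)/2}$ and $t=1-b$. Set $\mu(y)=t^{\#y}/Q(t)$. For every integer $x_j\ge0$,
$$\sum_{y_j\ge0}t^{\mathbf 1[y_j>0]}a^{(y_j-x_j)_+}b^{(x_j-y_j)_+}=\frac{ta}{1-a}+t\sum_{0\le l<x_j}b^l+b^{x_j}=G_t(a).$$
Since $e^{-\lambda\|x-y\|}\le a^{|(y-x)_+|}b^{|(x-y)_+|}$, the sum in (a) is at most $G_t(a)^m/Q(t)$.

Claim 1 with $k=n$ gives $6d\,Q(t)\ge\inf_v v^{-n}G_t(v)^m$. The logarithm of $v^{-n}G_t(v)^m$ is convex in $\ln v$, and by (4) it is stationary at $v=e^{-\tau}$. By (3), the infimum is therefore $e^{\Phi(\lambda)}G_t(a)^m$. This proves (a).

### Part (b)

Let $\tilde q(y)=\sup_{0<t<1}t^{\#y}/Q(t)$, and let $q$ be its normalization. Each value of $\#y$ contributes total mass at most one, so $q\ge\tilde q/d$. Since $\tilde q(0)=1$ and $R\ge0$, the assertion holds when $k\ge|x|$. Assume now that $k<|x|$.

**(Step 1: choosing $t$.)** Fix an ordering of the coordinates, and label them $1,\dots,m$ in that order. Under $\Pr_t$, let $X_1,\dots,X_m$ be independent, with
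$$\Pr\nolimits_t\{X_j=l\}=t(1-t)^l\quad(0\le l<x_j),\qquad\Pr\nolimits_t\{X_j=x_j\}=(1-t)^{x_j}.$$
Put $\Sigma_i=\sum_{j>i}X_j$ and $\Psi(\xi)=\Pr_{t_k(\xi)}\{\Sigma_{\lfloor\xi\rfloor}\le k\}$. The function $\Psi$ is right-continuous. It tends to $0$ as $\xi\to0$, because $|x|>k$, and to $1$ as $\xi\to\xi_k$.

Take $\xi=\inf\{\xi':\Psi(\xi')\ge1/2\}$, $t=t_k(\xi)$ and $i=\lceil\xi\rceil-1$. The two one-sided limits at $\xi$ give
$$\Pr\nolimits_t\{\Sigma_i>k\}\ge\tfrac12,\qquad\Pr\nolimits_t\{\Sigma_{i+1}\le k\}\ge\Psi(\xi)\ge\tfrac12.\tag{6}$$
In particular, $i<m$.

If $\xi\ge1$, then $t\ge t_k(1)=1/(mk)$. If $\xi<1$, the event $\Sigma_0\le k$ requires $X_j\le k$ and $X_j<x_j$ for some $j$. Then $1/2\le\Psi(\xi)\le m(k+1)t$. In both cases $t\ge1/(2m(k+1))$.

**(Step 2: hitting $k$ exactly.)** Let $X'$ be an independent copy of $X$. For $i<j\le m$, put
$$A_j=\sum_{i<l<j}X_l+\sum_{l>j}X'_l.$$
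By (6) and independence, $A_{i+1}\le k<A_m+X_m$ with probability at least $1/4$. On this event, the largest $j$ with $A_j\le k$ satisfies $A_j+X_j>k$, because $A_{j+1}\le A_j+X_j$ for $j<m$. Hence some fixed $j$ has
$$\Pr\{A_j\le k<A_j+X_j\}\ge\frac1{4m}.$$
Now $\Pr\{X_j=l\}\ge t\Pr\{X_j>l\}$ for every integer $l\ge0$. The variable $X_j$ is independent of $A_j$, and $A_j+X_j$ has the law of $\Sigma_i$. Therefore
$$\Pr\nolimits_t\{\Sigma_i=k\}\ge\frac t{4m}\ge\frac1{8m^2(k+1)}.\tag{7}$$

**(Step 3: spheres.)** For a set $I$ of coordinates, let $\mathcal Y_I$ consist of all $y\in\mathbb N_0^m$ such that
$$\{j:y_j>x_j\}=I,\qquad|(y-x)_+|\le k,\qquad|(x-y)_+|=k .$$
These sets are disjoint. Their elements lie in $\Delta$, at distance exactly $k$ from $x$. There are $\binom ki$ positive integer $i$-tuples with sum at most $k$. So for $I=\{1,\dots,i\}$ and $b=1-t$,
$$b^k\sum_{y\in\mathcal Y_I}t^{\#y}=\binom ki t^i\,\Pr\nolimits_t\{\Sigma_i=k\}.$$
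With $a$ as in Claim 1, that claim and (7) give
$$\binom mi\tilde q(\mathcal Y_I)\ge\frac1{48d^3(k+1)}\cdot\frac{G_t(a)^m}{(ab)^kQ(t)}.$$
Put $e^{-\lambda}=ab$ and $v=e^{-\tau(\lambda)}$. By (5), (3) and the inequality $(1-bv)(1-a)\le(1-\sqrt{abv})^2$,
$$\frac{(ab)^kQ(t)}{G_t(a)^m}\le e^{-\lambda k}v^{-n}\left(\frac{(1-bv)(1-a)}{(1-v)(1-ab)}\right)^m\le e^{\Phi(\lambda)-\lambda k}\le e^{R(k)}.$$
Thus every ordering has an initial segment $I$ with $\binom m{|I|}\tilde q(\mathcal Y_I)\ge e^{-R(k)}/(48d^3(k+1))$. As in [16], average over a uniformly random ordering, with initial segments $I_0,\dots,I_m$. This gives
$$\tilde q\{y:\|x-y\|=k\}\ge\sum_I\tilde q(\mathcal Y_I)=\mathbb E\sum_{i=0}^m\binom mi\tilde q(\mathcal Y_{I_i})\ge\frac{e^{-R(k)}}{48d^3(k+1)}.$$

**(Step 4: balls.)** The interval $[km/d,k]$ contains at least $(k+1)/d$ integers $l$. Each satisfies $R(l)\le R(k)+1$, by Lemma 1(iii). Summing Step 3 over these radii and using $q\ge\tilde q/d$ proves (b). ∎

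## Appendix C. Proof of Theorem 1: Upper Bounds

We use the standard inequality $I[S;B]\le\max_xD(\sigma_x\|\omega)$, valid for every state $\omega$.

**(Step 1: combining the radii.)** Take $\omega=\sum_yq(y)\sigma_y$. Fix an integer $k\ge0$, and for $0\le j\le k$ put
$$c_j=\varepsilon k+R(j)+\ln(48e\,d^5).$$
For each test $\Lambda$, average (2) over $y\in\mathsf B(x,j)$ with weights proportional to $q$. This gives
$$\mathrm{Tr}[\Lambda\sigma_x]\le\frac{e^{\varepsilon j}}{q(\mathsf B(x,j))}\mathrm{Tr}[\Lambda\omega]+g_j .$$
By Lemma 2(b),
$$E_{e^z}(\sigma_x\|\omega)\le g_j\qquad\text{for }z\ge c_j.\tag{8}$$
We have $g_0=0$, and Lemma 1(iii) gives $0\le c_{j-1}-c_j\le3m/j$. Hence (1) yields
$$\Gamma\le1+c_k+\sum_{j=1}^kg_j(c_{j-1}-c_j)\le\varepsilon k+R(k)+3m\sum_{j=1}^k\frac{g_j}j+5\ln(4d).\tag{9}$$

**(Step 2: the overhead.)** Let $\delta>0$ and $k\le r$. Then $g_z=(e^{\varepsilon z}-1)/(e^\theta-1)$, and $g_z/z$ increases in the real variable $z$. So the sum $\sum_{j\le k}g_j/j$ is at most $g_k\le1$. It is also at most
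$$\frac1r+\frac1{e^\theta-1}\int_0^\theta\frac{e^z-1}z\,dz=\frac\varepsilon\theta+\frac1{e^\theta-1}\sum_{i\ge1}\frac{\theta^i}{i\cdot i!}\le\frac3\theta,$$
where we used $i\cdot i!\ge(i+1)!/2$.

**(Step 3: choosing $k$.)** For (b), take $k=\lfloor r\rfloor$. Then $\varepsilon k\le\theta$, and
$$R(k)\le R(r)+m/k\le R(r)+m\min\{1,2/\theta\}.$$
Substitution in (9) gives the stated bound.

For (a), $\Gamma$ is nondecreasing in $\delta$, so we may assume $\theta=m$. Let $k^*=\Phi'(\varepsilon)\le m/\varepsilon=r$. By concavity, $\varepsilon k^*+R(k^*)=\Phi(\varepsilon)$. Take $k=\min\{\lceil k^*\rceil,\lfloor r\rfloor\}$.

If $k\ge k^*$, then $\varepsilon k+R(k)\le\Phi(\varepsilon)+1$. Otherwise $k=\lfloor r\rfloor\ge m$, so $R(k)\le R(k^*)+1$ and the same inequality holds. Therefore
$$\Gamma\le\Phi(\varepsilon)+10+5\ln(4d)\le\Phi(\varepsilon)+5\ln(30d).\qquad∎$$

## Appendix D. Proof of Theorem 1: Lower Bounds

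Every classical channel on $\Delta$ defines a permutation-invariant algorithm, since $\mathcal N^{(s)}$ may depend on $s$. We choose one dataset of each type and identify it with its type.

Set $L=20d^2$. Since $\ln(4L+3)\le4d$,
$$m\ln(4L+3)+\ln8\le L/4.\tag{10}$$
We use the volume bound for an $m$-dimensional normed space: a ball of radius $z$ contains at most $(1+2z)^m$ points whose pairwise distances exceed one.

**Claim 2.** *For $\lambda>0$ and $1\le h\le L$, there is a nonempty $C\subseteq\Delta$ with $|C|\ge e^{\Phi(\lambda)-h}/(48d)$ such that distinct $w,w'\in C$ satisfy $\lambda\|w-w'\|>h$, and*
$$\sum_{w\in C}\min\{1,e^{h-\lambda\|x-w\|}\}\le L\qquad\text{for all }x\in\Delta.$$

*Proof.* Measure distances in the norm $\lambda\|\cdot\|$, and denote the summand by $\psi(x,w)$. Let $\mathcal M\subseteq\Delta$ be a maximal set with pairwise distances exceeding one. Draw $N=\lfloor e^{\Phi(\lambda)-h}/(24d)\rfloor+1$ independent points $U_i$ from the distribution in Lemma 2(a). Then $(N-1)\mathbb E\psi(x,U_1)\le1/4$ for every $x\in\Delta$.

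Discard the index $i$ if either of the following occurs:

1. another $U_j$ lies within distance $h$ of $U_i$;
2. some $x'\in\mathcal M$ within distance $2L+1$ of $U_i$ has $\sum_{j\ne i}\psi(x',U_j)>L/4$.

Condition on $U_i$. The first event has probability at most $1/4$. Since $e^\psi\le1+(e-1)\psi$, each sum in the second event has exponential moment at most $e^{(e-1)/4}<2$. By (10), that event has probability at most $2(4L+3)^me^{-L/4}\le1/4$. Some outcome therefore retains at least $N/2$ indices. Their points form a set $C$ with the required size and separation.

Fix $x\in\Delta$, and take $x'\in\mathcal M$ within distance one. If some codeword lies within $2L$ of $x$, the second rule gives
$$\sum_{w\in C}\psi(x,w)\le e\sum_{w\in C}\psi(x',w)\le e(1+L/4)\le L.$$
Otherwise, group the codewords into shells of unit width around $x$. By (10), $m\ln(2z+3)\le z/8$ for $z\ge2L$. The sum is then at most
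$$\sum_{z\ge2L}(2z+3)^me^{h-z}\le\sum_{z\ge2L}e^{-3z/8}<1.\qquad∎$$

**(Step 1: a private test for codewords.)** Put $\varepsilon_1=\varepsilon m/d$, $\varrho(x,y)=\varepsilon_1\|x-y\|$ and
$$\phi(z)=\Big(1-\frac2L\Big)\frac L{L+e^z}\le Le^{-z}.$$
For a code $C$ with pairwise $\varrho$-distances exceeding $6\ln L$, define
$$p_C(w|x)=\phi(\varrho(x,w))\quad(w\in C),\qquad p_C(\perp|x)=1-\sum_{w\in C}p_C(w|x),$$
and let $T_C(x)=\sum_{w\in C}\min\{p_C(w|x),L^{-2}\}$.

Suppose that $x,x'$ are neighbors with $T_C(x),T_C(x')\le1/L$. We show that $p_C(\cdot|x)$ and $p_C(\cdot|x')$ are distributions with pointwise ratio at most $e^{\varepsilon_1}$. For outputs in $C$, this holds because $\ln\phi$ is 1-Lipschitz.

For the output $\perp$, note that $\phi(z)>L^{-2}$ forces $z<3\ln L$. At most one codeword is that close to $x$. With $z=\min_{w\in C}\varrho(x,w)$, it follows that
$$p_C(\perp|x)=\min\Big\{1-\frac2L,\ \Big(1-\frac2L\Big)\frac{e^z}{L+e^z}+L^{-2}\Big\}+\Big(\frac2L-T_C(x)\Big).$$
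Both terms are positive. The logarithm of the first is 1-Lipschitz in $z$. For the second, $T_C(x)\ge e^{-\varepsilon_1}T_C(x')$ gives
$$\frac{2/L-T_C(x)}{2/L-T_C(x')}\le2-e^{-\varepsilon_1}\le e^{\varepsilon_1}.$$
This proves the assertion. Note also that $p_C(w|w)\ge1-3/L$.

**(Step 2: from decoding to information.)** Let $S$ be uniform on a code $C$ with pairwise $\varrho$-distances exceeding $6\ln L$. Suppose that an $(\varepsilon_1,\delta)$-DP output $Y$ satisfies $\Pr\{Y\ne S\}\le4/L$. We show that
$$\Gamma_{\rm cl}\ge\ln|C|-1.\tag{11}$$
On input $x$, release also $Y'=x+Z$, where $Z\in\mathbb R^m$ is independent noise with density proportional to $e^{-\varrho(0,z)/m}$. This release is $(\varepsilon/d,0)$-DP, so the pair $(Y,Y')$ is $(\varepsilon,\delta)$-DP by basic composition. Radial integration gives $\mathbb E[\varrho(0,Z)/m]=m$.

The unit $\varrho$-balls around the codewords are disjoint. Comparison with the integral gives, for every $y\in\mathbb R^m$,
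$$\sum_{w\in C}e^{-\varrho(y,w)/m}\le e^{1/m}\,m!\,m^m\le e\,m^{2m}.$$
Apply Gibbs' inequality with the trial posterior proportional to $e^{-\varrho(Y',w)/m}$. Since $Z$ is independent of $(S,Y)$,
$$H(S\,|\,Y',\{Y\ne S\})\le m+1+2m\ln m .$$
Conditioning on whether $Y=S$ now gives
$$H(S|Y,Y')\le\ln2+\frac4L(d+2d\ln d)=\ln2+\frac{1+2\ln d}{5d}<0.94 .$$
A sufficiently fine finite quantization of $Y'$ preserves privacy and keeps this entropy below one. This proves (11).

**(Step 3: part (a).)** Apply Claim 2 with $\lambda=\varepsilon_1$ and $h=6\ln L$. Then $T_C\le L^{-2}\cdot L$ everywhere, so $p_C$ is $(\varepsilon_1,0)$-DP. Lemma 1(i) gives $\Phi(\varepsilon_1)\ge\Phi(\varepsilon)-1$. By (11),
$$\Gamma_{\rm cl}\ge\Phi(\varepsilon)-2-6\ln(20d^2)-\ln(48d)\ge\Phi(\varepsilon)-13\ln(7d).$$
No upper bound on $\varepsilon$ was used.

**(Step 4: part (b), truncating the test.)** Let $k=(\theta+6\ln L)/\varepsilon_1$. By Lemma 1(iii),
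$$R(k)\ge R(r)-1-m\ln\Big(1+\frac{12\ln(5d)}\theta\Big).\tag{12}$$
We show that $\Gamma_{\rm cl}\ge R(k)-2-\ln(48d)$. This is trivial if $R(k)=0$. Otherwise the supremum defining $R(k)$ is attained at some $\lambda$ with $\Phi'(\lambda)=k$, and hence $\lambda k\le m$.

Apply Claim 2 with this $\lambda$ and $h=\lambda k+1$. The code has at least $e^{R(k)-1}/(48d)$ points, with pairwise distances exceeding $k$. Every ball $\mathsf B(x,k)$ contains at most $L$ codewords.

Put $\zeta=L^{-2}e^{-\theta}$. On input $x$, output $w\in C$ with probability $\tilde p(w|x)=(\phi(\varrho(x,w))-\zeta)_+$, and output $\perp$ otherwise.

To check privacy, fix neighbors $x,x'$ and let $C'=C\cap\mathsf B(x,k)$. Since $\phi(z)>\zeta$ forces $z<\theta+3\ln L$, the set $C'$ contains every codeword that can be output on $x$ or $x'$. If $C'$ is empty, both outputs are $\perp$. Otherwise Step 1 applies to $C'$, because $T_{C'}\le|C'|L^{-2}\le1/L$. At both inputs,
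$$\tilde p(\perp|\cdot)=p_{C'}(\perp|\cdot)+\sum_{w\in C'}\min\{p_{C'}(w|\cdot),\zeta\}.$$
This quantity is positive and changes by a factor of at most $e^{\varepsilon_1}$. For $w\in C'$,
$$\tilde p(w|x)\le e^{\varepsilon_1}\tilde p(w|x')+(e^{\varepsilon_1}-1)\zeta .$$
The total excess is at most $L\zeta(e^\varepsilon-1)\le e^{-\theta}(e^\varepsilon-1)\le\delta$. Thus $\tilde p$ is $(\varepsilon_1,\delta)$-DP, and $\tilde p(w|w)\ge1-4/L$. Equation (11) gives the asserted bound. Together with (12) and $48e^3<1000$, this proves (b) with the second entry of the minimum.

**(Step 5: part (b), an exact packing.)** Let $K=\lceil r\rceil\le2r$, and let $C$ be a maximal subset of $\Delta$ with pairwise distances exceeding $4K$. Its balls of radius $4K$ cover $\Delta$. Lemma 2(a) gives $1\le6d\,|C|\,e^{4K\lambda-\Phi(\lambda)}$ for every $\lambda$. Hence
$$\ln|C|\ge R(4K)-\ln(6d)\ge R(r)-m\ln8-\ln(6d).$$
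For $0\le j\le K$, set $f(j)=g_j/(2g_K)$ and $f(2K-j)=1-f(j)$. Set $f(j)=1$ for $j>2K$. From $g_{j+1}=e^\varepsilon g_j+\delta$, $g_K\ge1$ and symmetry,
$$0\le f(j+1)-f(j)\le(e^\varepsilon-1)\min\{f(j),1-f(j+1)\}+\delta .$$
If $x$ is at distance $j<2K$ from a codeword, output that codeword with probability $1-f(j)$. In all other cases output $\perp$. A pair of neighbors involves at most one codeword, so the last display proves $(\varepsilon,\delta)$-DP. Codewords are recovered without error, so $\Gamma_{\rm cl}\ge\ln|C|$. ∎

## Appendix E. Proof of Theorem 2

**(Step 1: energy minimization.)** Let $\nu$ minimize
$$\mathcal E=\sum_{x,y}\nu(x)\nu(y)e^{-\varepsilon\|x-y\|}$$
over distributions on $\Delta$. The first-order condition gives $\sum_y\nu(y)e^{-\varepsilon\|x-y\|}\ge\mathcal E$ for every $x$. Pure privacy gives $\sigma_y\succeq e^{-\varepsilon\|x-y\|}\sigma_x$. Hence
$$\omega:=\sum_y\nu(y)\sigma_y\succeq\mathcal E\sigma_x.$$
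It remains to show that $\mathcal E\ge e^{-\Phi(\varepsilon)}/(2\sqrt m)$.

**(Step 2: a Gram representation.)** Put $\beta=e^{-\varepsilon/2}$, $u=e^{-\tau(\varepsilon)/2}$ and $z=ue^{\mathrm i\varphi}$. In $\ell^2(\mathbb N_0)$, define
$$v_j=\beta^je_0+\sqrt{1-\beta^2}\sum_{l=1}^j\beta^{j-l}e_l,\qquad f=e_0+\frac{z-\beta}{\sqrt{1-\beta^2}}\sum_{l\ge1}z^{l-1}e_l .$$
Summing geometric series gives
$$\langle v_j,v_l\rangle=\beta^{|j-l|},\qquad\langle\bar f,v_j\rangle=z^j,\qquad\|f\|_2^2=\frac{|1-\beta z|^2}{(1-\beta^2)(1-u^2)}.$$
The inner product of $\bar f^{\otimes m}$ with $\sum_x\nu(x)e^{-\mathrm i\varphi|x|}\,v_{x_1}\otimes\dots\otimes v_{x_m}$ equals $\sum_x\nu(x)u^{|x|}\ge u^n$. By Cauchy–Schwarz and (3),
$$\sum_{x,y}\nu(x)\nu(y)\beta^{\sum_j|x_j-y_j|}e^{\mathrm i\varphi(|x|-|y|)}\ge e^{-\Phi(\varepsilon)}\left(\frac{1-\beta u}{|1-\beta ue^{\mathrm i\varphi}|}\right)^{2m}\ge e^{-\Phi(\varepsilon)}\left(\frac{1-\beta}{|1-\beta e^{\mathrm i\varphi}|}\right)^{2m}.$$
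The last step holds because $|1-ae^{\mathrm i\varphi}|^2/(1-a)^2=1+4a\sin^2(\varphi/2)/(1-a)^2$ is nondecreasing in $a\in(0,1)$.

**(Step 3: averaging.)** Let $e^{\mathrm i\varphi}=(\beta+e^{\mathrm i\psi})/(1+\beta e^{\mathrm i\psi})$, with $\psi$ uniform on $[0,2\pi]$. By the mean value property, $\mathbb Ee^{\mathrm ij\varphi}=\beta^{|j|}$ for all integers $j$. The left side above therefore averages to $\mathcal E$. Moreover,
$$\frac{(1-\beta)^2}{|1-\beta e^{\mathrm i\varphi}|^2}=\frac{|1+\beta e^{\mathrm i\psi}|^2}{(1+\beta)^2}\ge\cos^2\frac\psi2 .$$
Since $\mathbb E\cos^{2m}(\psi/2)=4^{-m}\binom{2m}m\ge1/(2\sqrt m)$, the operator inequality follows. The information bound then follows from operator monotonicity of the logarithm. ∎

## Appendix F. Proof of Theorem 3

Theorem 1(a) and Lemma 1(ii) give $\Gamma_{\rm cl}\ge m\ln\frac{en\varepsilon}{4m}-o(m)$. For finite $\kappa$ we have $m/r\to0$, so Theorem 1(b) and Lemma 1 also give
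$$\Gamma_{\rm cl}\ge\Phi(m/r)-m-o(m)\ge A-o(m),\qquad A:=m\ln\frac{n\varepsilon}{4m\kappa}.$$
This proves the lower bound.

By monotonicity in $\delta$, it remains to prove $\Gamma\le A+o(m)$ when $\kappa\le1/e$. Put
$$K=\lfloor m/\varepsilon\rfloor,\qquad k=\lfloor(\theta-\ln m)/\varepsilon\rfloor .$$
Then $k/K\to\kappa$, $k/m\to\infty$, $K/n\to0$ and $g_k\le1/m$. We take $m$ large and write types with all $d$ coordinates.

**(Step 1: extending the algorithm.)** Let $z\in\mathbb Z^d$ have coordinate sum $n$. View $z_+$ as a multiset of at least $n$ letters, and let $\sigma_z$ be the output on its $n$ smallest elements.

Suppose $z'=z-e_i+e_j$. Each of $z_+$ and $z'_+$ is obtained from $(z-e_i)_+$ by adding at most one letter. Both selected datasets thus contain the $n-1$ smallest elements of $(z-e_i)_+$, so they are equal or neighboring. Consequently,
$$\sigma_z\preceq e^\varepsilon\sigma_{z'}+\Xi_{z,z'},\qquad\Xi_{z,z'}:=(\sigma_z-e^\varepsilon\sigma_{z'})_+,\qquad\mathrm{Tr}\,\Xi_{z,z'}\le\delta.\tag{13}$$

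Let $\mathbb L$ be the set of such $z$ with $|z_-|\le K$. Counting the first $m$ coordinates with weight $e^{-a|z_+|-b|z_-|}$ gives, for all $a,b>0$,
$$|\mathbb L|\le e^{a(n+K)+bK}(1+1/a+1/b)^m .$$
The choice $a=m/n$, $b=m/\sqrt{nK}$ yields $|\mathbb L|\le(en/m)^me^{o(m)}$.

**(Step 2: a random shortest path.)** Fix a type $x$. Split the coordinates uniformly at random into sets of sizes $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Starting from $Z_0=x$, at each step raise one coordinate of the first set and lower one coordinate of the second.

Within each set, first use every coordinate once. Afterwards, choose a coordinate with probability proportional to its number of previous uses. This is Pólya's urn, whose counts are uniform over the positive compositions of their total. Run the two urns independently.

For $k\le j\le K$, the point $Z_j\in\mathbb L$ is at distance $j$ from $x$, and is uniform on a set of size
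$$V_j=\binom d{d_1}\binom{j-1}{d_1-1}\binom{j-1}{d_2-1}\ge\frac{\binom d{d_1}(j-d)^{m-1}}{(d_1-1)!\,(d_2-1)!}.$$
Stirling's formula gives, uniformly in these $j$,
$$V_j^{-1}\le K\Big(\frac m{4ej}\Big)^me^{o(m)}.\tag{14}$$

**(Step 3: a common majorant.)** Let $J$ be an independent uniform integer in $[K-1/\varepsilon,K]$. Then $J\ge k$, and each value has probability at most $\varepsilon$. Iterating (13) and averaging gives
$$\sigma_x\preceq\mathbb E\sum_{j<k}e^{\varepsilon j}\Xi_{Z_j,Z_{j+1}}+\mathbb E\sum_{k\le j<J}e^{\varepsilon j}\Xi_{Z_j,Z_{j+1}}+\mathbb E\big[e^{\varepsilon J}\sigma_{Z_J}\big].$$
Call the first term $\Theta_x$. It is positive, with trace at most $g_k$.

A point $z$ can be visited only at the time equal to its distance from $x$. By (14), the coefficient of $\sigma_z$ in the last term is therefore at most
$$a_1=(\varepsilon/4)^me^{o(m)}.$$
Since $e^{\varepsilon j}j^{-m}$ decreases for $j\le K$, the coefficient of $\Xi_{z,z'}$ in the middle term is at most
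$$a_2=Ke^{\varepsilon k}\Big(\frac\varepsilon{4e\kappa}\Big)^me^{o(m)}.$$
Both bounds are independent of $x$. Hence $\sigma_x\preceq\Theta_x+\Omega$, where
$$\Omega=\sum_{z\in\mathbb L}\Big(a_1\sigma_z+a_2\sum_{z'\text{ neighbor of }z}\Xi_{z,z'}\Big).$$
Each $z$ has fewer than $d^2$ neighbors, and $\delta e^{\varepsilon k}K\le(e^\varepsilon-1)K\le2m$. Using $e\kappa\le1$ and the bound on $|\mathbb L|$, we obtain $\mathrm{Tr}\,\Omega\le e^{A'}$ for some $A'=A+o(m)$.

**(Step 4: integration.)** Let $\omega$ and $c_j$ be as in Appendix C, and put $\omega'=\frac12(\omega+\Omega/\mathrm{Tr}\,\Omega)$. Step 3 gives
$$E_{e^z}(\sigma_x\|\omega')\le g_k\qquad\text{for }z\ge A'+\ln2.$$
By (8), the same quantity is at most $g_j$ for $z\ge c_j+\ln2$. Thus (1) and Step 2 of Appendix C yield
$$D(\sigma_x\|\omega')\le1+\ln2+A'+g_k(c_k-A')_++3mg_k .$$
Lemma 1 gives $R(k)\le m\ln(e+en/(4k))$, so $c_k\le A+O(m)$. Since $g_k\le1/m$, the right side is $A+o(m)$, uniformly in $x$ and in the algorithm. ∎

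## Appendix G. Comparison of the Stability Bounds with Prior Work

### A. Comparison with [1, Theorem 4]

That theorem assumes $1/n\le\varepsilon<1$, equal supports and $g_{nm}<1$. Its bound is
$$m\ln(ne\varepsilon)+\ln\frac1{1-g_{nm}}+\frac{2g_{nm}}c,$$
with an unspecified constant $c\in(0,1]$.

- **Range of $\delta$.** The condition $g_{nm}<1$ means $\theta>nm\varepsilon$. Theorem 1(a) requires only $\theta\ge m$. Theorem 3 shows that the conclusion of Theorem 1(a) fails if this is weakened to $\theta\ge\kappa m$ for any fixed $\kappa<1/e$.
- **Pure privacy.** Taking $y=1/(2n\varepsilon)$ in Lemma 1(ii) gives $\Phi(\varepsilon)\le\frac12+m\ln(9n\varepsilon/8)$. Theorem 2 is therefore strictly stronger for every $d\ge3$ and every admissible $n,\varepsilon$.
- **Approximate privacy.** Taking $y=1/(n\varepsilon)$ gives $\Phi(\varepsilon)\le1+m\ln(n\varepsilon)$. Theorem 1(a) is therefore strictly stronger throughout the common range when $d\ge40$, even if the overhead in [1] is ignored. For smaller alphabets, our unoptimized remainder can outweigh the gain.

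### B. Comparison with [4] and [5]

The table gives the distribution-free bounds for $\delta=0$, up to $o(m)$, as $m\to\infty$, $\varepsilon\to0$ and $n\varepsilon/m\to\infty$.

| Result | Outputs | Bound |
|---|---|---|
| [1, Theorem 4] | quantum | $m\ln(en\varepsilon)$ |
| [4, Proposition 3], [5, Theorem 5] | classical | $m\ln(e^2n\varepsilon/m)$ |
| Theorem 1, upper bound | quantum | $m\ln(en\varepsilon/(4m))$ |
| Theorem 1, lower bound | classical | $m\ln(en\varepsilon/(4m))$ |

Adding the contributions of several overlapping mixture components, as in Step 1 of Appendix E, already appears in [5, Lemma 3]. The gain here comes from optimizing the mixture over all types and evaluating that optimum. The typicality bounds in [4] and [5] assume i.i.d. data and can be smaller under that assumption.
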